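\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Asu}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A Short Proof of Finite-Time Mode Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem behind the mode consensus algorithms of Huang, Shim, Yu and Anderson. The theorem concerns a connected undirected network of at most $\bar N$ agents, one of them distinguished, whose states start in $[-0.5,\bar N+0.5]$. It states that a linear protocol with coupling gain at least $\bar N^3$, followed by rounding, gives every agent the exact frequency of an attribute after an explicit time. We prove it with a single comparison argument: the total error of any $k$ agents stays below a shrinking parabola in $k$. The proof uses no matrices, equilibria or eigenvalues, and no auxiliary lemmas. It also lowers the sufficient gain to $\bar N(3\bar N-2)$ and more than halves the time bound. For a fixed set of agents with fixed attributes, it extends to switching among strongly connected balanced digraphs.
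\end{abstract}

\begin{IEEEkeywords}
Consensus, Mode computing, Blended dynamics, Differential inequalities
\end{IEEEkeywords}

\section{Introduction}

In distributed mode consensus, each agent of a network holds a label, and all agents must learn the most common label by communicating with their neighbors. One way to do this is to count how often each label occurs. A count is an integer, so an estimate with error below $1/2$ becomes exact on rounding. The analysis therefore has to show when the error of every agent falls below $1/2$ and stays there.

Several approaches to the problem exist. Ref.~\cite{kuhn} aggregates data over a spanning tree, Ref.~\cite{benezit} uses pairwise interactions of finite automata, and Ref.~\cite{dashti} uses averaging in open networks. Huang, Shim, Yu and Anderson \cite{huang} count labels by adapting the network size estimator of \cite{lee2018}. That estimator belongs to the theory of blended dynamics, which is developed by singular perturbation methods in \cite{leeshim}, and in discrete time in \cite{heo}. All three algorithms of \cite{huang} depend on its Theorem~1, which gives a sufficient gain and a convergence time for the counting protocol.

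The only earlier proof of that theorem known to us is the one in \cite{huang}, which follows \cite{lee2018}. It splits the error into a transient and a steady-state part. The transient is controlled by a lemma from \cite{lee2018} on the least eigenvalue of a rank-one perturbation of the scaled Laplacian. The steady state is computed by diagonalizing the Laplacian, and is then estimated in a second lemma. Both parts also need Mohar's lower bound on the algebraic connectivity \cite{mohar}. Effective resistances offer another route to such eigenvalue bounds \cite{barooah}, but the steady state would still require its own estimate.

In this paper the error is not split, and none of these three results is used. We add the equations of the protocol over a set of agents and show that the sum can never reach an explicit barrier. This has two advantages. First, the whole proof, given in Appendix~\ref{app:main}, needs only one-variable calculus and the fact that some edge leaves every nonempty proper subset of a connected graph. Second, the same few lines give better constants, and they do not require the edges to be fixed.

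The tools have precedents. Bounding the mass of all sets of a given size by a concave function of the size is the idea of Lov\'asz and Simonovits for the mixing of Markov chains \cite{ls}. Weighted sums of the smallest states are used for continuous-time consensus in \cite{ht}, and the sum of the largest deficits is used for a discrete counting protocol in \cite{berenbrink}. Examining the first contact with a barrier is standard for differential inequalities \cite{walter}. Our contribution is a barrier that handles the inputs, the coupling and the single damped agent of this protocol together. No result of these works is invoked in the proofs.

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:direct} states the theorem and deduces Theorem~1 of \cite{huang}. Section~\ref{sec:switch} treats switching and directed graphs, Section~\ref{sec:ex} tests the bounds on two examples, and Section~\ref{sec:concl} contains closing comments.

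\section{Notation and Preliminaries}\label{sec:prel}

\subsection{Underlying network}

The agents are the vertices $\mathcal V=\{1,\dots,N\}$ of a graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ denotes the set of neighbors of agent $i$. An integer $\bar N\ge N$ is known to all agents. Except in Section~\ref{sec:switch}, we work under the following assumption.

\begin{Asu}\label{asu:conn}
$\mathcal G$ is a fixed, connected, undirected graph.
\end{Asu}

\subsection{The problem of interest}

Agent $i$ holds a constant attribute $a_i$ from a finite set $\Omega$. For $a\in\Omega$, let $I(a,a_i)$ equal $1$ if $a_i=a$ and $0$ otherwise. The frequency of $a$ is
\[
\mathcal F(a)=\sum_{i\in\mathcal V}I(a,a_i),
\]
and a mode is an attribute of largest frequency. We write $\langle x\rangle$ for the integer nearest to $x$. The convention at half-integers will not matter.

\section{Direct mode consensus algorithm}\label{sec:direct}

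For a given $a\in\Omega$, the counting protocol of \cite{huang} is
\begin{align}\label{eq:prot}
\begin{split}
\dot y_1&=h\Big[-y_1+I(a,a_1)+\gamma\sum_{j\in\mathcal N_1}(y_j-y_1)\Big],\\
\dot y_i&=h\Big[I(a,a_i)+\gamma\sum_{j\in\mathcal N_i}(y_j-y_i)\Big],\qquad i\ne1.
\end{split}
\end{align}
The speed gain $h>0$ and the coupling gain $\gamma>0$ are called $h_y$ and $\gamma_y$ there.

\begin{Thm}\label{thm:main}
Let Assumption~\ref{asu:conn} hold, let $\gamma\ge\bar N(3\bar N-2)$, and let $y_i(0)\in\mathcal K_y:=[-0.5,\bar N+0.5]$ for all $i$. Then the solution of \eqref{eq:prot} satisfies $|y_i(t)-\mathcal F(a)|<1/2$ for all $i\in\mathcal V$ and all
\begin{equation}\label{eq:T}
t\ge\mathcal T:=\frac{2\bar N}{h}\ln(6\bar N).
\end{equation}
\end{Thm}

Appendix~\ref{app:main} contains the proof. The original theorem follows with its original constants.

\begin{Cor}[Theorem 1 of \cite{huang}]\label{cor:orig}
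Let Assumption~\ref{asu:conn} hold, let $\gamma\ge\bar N^3$, and let $y_i(0)\in\mathcal K_y$ for all $i$. Then $\langle y_i(t)\rangle=\mathcal F(a)$ for all $i\in\mathcal V$ and all
\[
t>\mathcal T_y:=\frac{4\bar N}{h}\ln\frac{4(\bar N+1)\sqrt{\bar N}}{2-\sqrt2}.
\]
\end{Cor}

\begin{IEEEproof}
Theorem~\ref{thm:main} applies because
\[
\bar N^3-\bar N(3\bar N-2)=\bar N(\bar N-1)(\bar N-2)\ge0 .
\]
Also $\mathcal T_y>2\mathcal T$, since $4/(2-\sqrt2)>6$ and $(\bar N+1)\sqrt{\bar N}>\bar N$.
\end{IEEEproof}

\begin{Rem}
The idea of the proof is as follows. The barrier for the total error of $k$ agents is increasing and strictly concave in $k$. So if a set $S$ is the first to reach it, every member of $S$ has a large error, which exceeds the error of every outsider by a definite gap. If $S\ne\mathcal V$, a single edge across this gap drains $S$ faster than the barrier falls. If $S=\mathcal V$, the inputs cancel and the term $-y_1$ in \eqref{eq:prot} does the draining.
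\end{Rem}

\begin{Rem}
Algorithm~1 of \cite{huang} runs one copy of \eqref{eq:prot} for each $a\in\Omega$. Under the hypotheses of Theorem~\ref{thm:main}, with the copies run in parallel, each agent knows all frequencies from time $\mathcal T$ on. With a common rule for ties, all agents then report the same mode.
\end{Rem}

\section{Mode consensus over switching and directed graphs}\label{sec:switch}

The proof looks at the graph only at one instant and only across one cut, so Assumption~\ref{asu:conn} can be relaxed. In a digraph, let $\mathcal N_i$ be the set of agents $j$ with an arc $j\to i$. The digraph is \emph{balanced} if in-degree equals out-degree at each vertex. A connected undirected graph, with each edge read as two opposite arcs, is balanced and strongly connected.

\begin{Thm}\label{thm:switch}
Keep the agents and their attributes fixed. Theorem~\ref{thm:main} remains true if Assumption~\ref{asu:conn} is replaced by the following: $\mathcal G(t)$ is a strongly connected balanced digraph for every $t$, and it switches finitely often in each bounded time interval.
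\end{Thm}

The proof is in Appendix~\ref{app:switch}. No minimum time between changes of the edges is needed.

\begin{Rem}
For $t\ge\mathcal T$ all states lie within $1/2$ of $\mathcal F(a)$, and hence in $\mathcal K_y$. The plug-and-play argument of \cite{huang} therefore covers changes of agents or attributes with dwell time $\mathcal T$. It requires that agent~1 remain, that newcomers start in $\mathcal K_y$, and that each new network satisfy the hypotheses with the same $\bar N$.
\end{Rem}

\section{Examples}\label{sec:ex}

Two examples show that the orders $\bar N^2$ of the gain and $h^{-1}\bar N\ln\bar N$ of the time in Theorem~\ref{thm:main} cannot be lowered. They concern exact counting by \eqref{eq:prot}, and are not used in any proof.

Take $N=\bar N\ge2$ and let Assumption~\ref{asu:conn} hold. Write \eqref{eq:prot} as $\dot y=h(b-Ay)$, where $b_i=I(a,a_i)$ and $A$ is the symmetric matrix with
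\[
x^TAx=x_1^2+\gamma\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2 .
\]
This form is positive definite, so every solution tends to the unique equilibrium $y^*$.

First, let $\mathcal G$ be the path $1,2,\dots,N$, and let every agent hold $a$. Substitution in \eqref{eq:prot} shows that $y_1^*=N$ and $y^*_{k+1}-y^*_k=(N-k)/\gamma$ for $1\le k<N$. Thus
\[
y_N^*-\mathcal F(a)=\frac{N(N-1)}{2\gamma}.
\]
If $\gamma<N(N-1)$, agent $N$ rounds incorrectly for all large $t$.

Second, let $\mathcal G$ and $\gamma>0$ be arbitrary, let no agent hold $a$, and let $y_i(0)=N+\frac12$ for all $i$. The unit vector $v=(1,\dots,1)^T/\sqrt N$ has $v^TAv=1/N$. By the spectral theorem and Jensen's inequality,
\[
\frac1N\sum_i y_i(t)=(N+\tfrac12)\,v^Te^{-hAt}v\ge(N+\tfrac12)\,e^{-ht/N}.
\]
Since $\mathcal F(a)=0$, some agent rounds incorrectly at each time $t<(N/h)\ln(2N+1)$.

\section{Conclusion}\label{sec:concl}

One barrier for the summed errors proves the finite-time counting theorem of \cite{huang}, with no spectral estimates. As $\bar N\to\infty$, the resulting gain and time are within factors $3+o(1)$ and $2+o(1)$ of what the protocol needs for exact counting in the worst case. The argument also covers switching among strongly connected balanced digraphs on a fixed set of agents. Graphs that are connected only jointly over time are not treated here, and are a natural next case.

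\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $n=\bar N$, $F=\mathcal F(a)$ and $b_i=I(a,a_i)$. Fix a sign $\sigma\in\{1,-1\}$, and put
\[
u_i=\sigma(y_i-F),\qquad u_S=\sum_{i\in S}u_i\quad(S\subseteq\mathcal V).
\]
When the equations \eqref{eq:prot} are added over $S$, the edges inside $S$ cancel, leaving
\begin{equation}\label{eq:sum}
\frac{\dot u_S}{h}=r_S-\chi_Su_1-\gamma\sum_{i\in S}\,\sum_{j\in\mathcal N_i\setminus S}(u_i-u_j).
\end{equation}
Here $\chi_S$ is $1$ if $1\in S$ and $0$ otherwise, and $r_S=\sigma(\sum_{i\in S}b_i-\chi_SF)$. Thus $|r_S|$ is the sum of the $b_i$ over whichever of $S$ and $\mathcal V\setminus S$ omits agent~1. In particular, $|r_S|\le n-1$ and $r_{\mathcal V}=0$.

Define
\[
\varphi(k)=k(3n-k),\qquad \rho(t)=\max\Big\{e^{-ht/(2n)},\ \frac1{6n}\Big\},
\]
and note that $2nk\le\varphi(k)\le2n^2$ for $0\le k\le n$. We claim that, for all $t\ge0$ and all nonempty $S\subseteq\mathcal V$,
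\begin{equation}\label{eq:barrier}
u_S(t)<\rho(t)\,\varphi(|S|).
\end{equation}
This proves the theorem: taking $S=\{i\}$ and both signs gives $|y_i(t)-F|<3n\rho(t)$, and $3n\rho(t)=1/2$ for $t\ge\mathcal T$.

At $t=0$, \eqref{eq:barrier} holds because $u_i(0)\le n+\frac12<2n$. Suppose that it fails later. By continuity there is a first time $\tau>0$ at which equality holds for some nonempty set $S$, say of size $k$. At that time \eqref{eq:barrier} holds with $\le$ for every set, including the empty set. Hence at time $\tau$, for all $i\in S$ and all $j\notin S$,
\begin{align*}
u_i&=u_S-u_{S\setminus\{i\}}\ge(3n-2k+1)\rho,\\
u_j&=u_{S\cup\{j\}}-u_S\le(3n-2k-1)\rho,
\end{align*}
and so
\begin{equation}\label{eq:gap}
u_i>n\rho,\qquad u_i-u_j\ge2\rho .
\end{equation}

If $S=\mathcal V$, then \eqref{eq:sum} and \eqref{eq:gap} give $\dot u_S/h=-u_1<-n\rho$. If $S\ne\mathcal V$, then at least one edge leaves $S$, and $\chi_Su_1\ge0$ by \eqref{eq:gap}. Using $1\le6n\rho$ and then $\gamma\ge n(3n-2)$, we get
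\[
\frac{\dot u_S}{h}\le n-1-2\gamma\rho\le\big[6n(n-1)-2\gamma\big]\rho\le-2n\rho .
\]
In both cases $\dot u_S(\tau)<-hn\rho(\tau)$.

On the other hand, the left derivative of $\rho\,\varphi(k)$ at $\tau$ is at least
\[
-\frac{h}{2n}\,\rho(\tau)\cdot2n^2=-hn\rho(\tau).
\]
So $\rho\,\varphi(k)-u_S$ has a positive left derivative at $\tau$. This is impossible, because that function is positive before $\tau$ and zero at $\tau$. Hence \eqref{eq:barrier} holds. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:switch}}\label{app:switch}

Follow Appendix~\ref{app:main}, reading $\dot u_S(\tau)$ as a left derivative and using the graph in force just before $\tau$. The derivation of \eqref{eq:gap} does not involve the graph. The coupling term in \eqref{eq:sum} becomes $\gamma C$, where
\[
C=\sum_{i\in S}\sum_{j\in\mathcal N_i}(u_j-u_i).
\]
It suffices to check that $C=0$ if $S=\mathcal V$ and $C\le-2\rho$ otherwise.

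By balance, $|\mathcal N_i|$ is also the number of arcs out of $i$. The arcs inside $S$ therefore cancel, and
\[
C=\sum_{\substack{j\to i\\ i\in S,\ j\notin S}}u_j\;-\sum_{\substack{i\to j\\ i\in S,\ j\notin S}}u_i .
\]
Again by balance, the two sums have the same number $m$ of terms. If $S=\mathcal V$, both are empty. Otherwise $m\ge1$ by strong connectivity, and pairing the terms gives $C\le-2m\rho\le-2\rho$ by \eqref{eq:gap}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{kuhn}
F.~Kuhn, T.~Locher, and S.~Schmid, ``Distributed computation of the mode,'' in \emph{Proc. ACM Symp. Principles of Distributed Computing}, 2008.

\bibitem{benezit}
F.~B\'en\'ezit, P.~Thiran, and M.~Vetterli, ``The distributed multiple voting problem,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, no.~4, 2011.

\bibitem{dashti}
Z.~A.~Z. Sanai Dashti, G.~Oliva, C.~Seatzu, A.~Gasparri, and M.~Franceschelli, ``Distributed mode computation in open multi-agent systems,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022.

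\bibitem{huang}
C.~Huang, H.~Shim, S.~Yu, and B.~D.~O. Anderson, ``Mode consensus algorithms with finite convergence time,'' arXiv:2403.00221, 2024.

\bibitem{lee2018}
D.~Lee, S.~Lee, T.~Kim, and H.~Shim, ``Distributed algorithm for the network size estimation: Blended dynamics approach,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{leeshim}
J.~G. Lee and H.~Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol.~117, 2020; arXiv:1804.00638.

\bibitem{heo}
J.~Heo, H.~Shim, and J.~G. Lee, ``Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics,'' arXiv:2610.29656, 2026.

\bibitem{mohar}
B.~Mohar, ``Eigenvalues, diameter, and mean distance in graphs,'' \emph{Graphs Combin.}, vol.~7, pp.~53--64, 1991.

\bibitem{barooah}
P.~Barooah and J.~P. Hespanha, ``Graph effective resistance and distributed control: Spectral properties and applications,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.

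\bibitem{ls}
L.~Lov\'asz and M.~Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1990, pp.~346--354.

\bibitem{ht}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013; arXiv:1102.2361.

\bibitem{berenbrink}
P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, T.~G\"otte, L.~R. Hintze, and D.~Kaaser, ``Counting in dynamic networks via load balancing,'' arXiv:2612.31622, 2026.

\bibitem{walter}
W.~Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.

\end{thebibliography}

\end{document}
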